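# On the Gap Between Integral and Fractional Delegation in Liquid Democracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Resolve Delegation problem, each delegating voter must be given one of her approved delegates so that the heaviest casting voter, or *sink*, is as light as possible. The fractional version, in which votes may be split and the load on every voter is capped, is a linear program. We ask on which networks the integral and fractional optima stay within a constant factor of each other. We show that their ratio is $O(b+1)$, where $b$ is the height of the largest complete binary tree that is a minor of the delegation graph, with directions ignored. It suffices to count minors with a sink in every branch set, so this refines the known $O(\log t)$ bound for $t$ sinks. The bound is tight up to an absolute constant on every minor-closed class. In particular, the ratio is bounded on such a class exactly when the class excludes a forest. Our rounding is deterministic, runs in polynomial time, and gives an $O(\mathrm{pw})$-approximation on graphs of pathwidth $\mathrm{pw}$. Under the Exponential Time Hypothesis, no $o(\mathrm{pw})$-approximation exists, even in time $2^{o(\mathrm{pw})}n^{O(1)}$.

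## 1 Introduction

Liquid democracy lets a voter pass her vote to someone she trusts, who may pass it on again. Votes can therefore pile up on a few super-voters. One remedy is to let each voter approve several delegates and have a central mechanism choose among them, keeping the largest voting weight small. This is the Resolve Delegation problem.

Dey, Maiti and Sharma [4] showed that the problem is W[1]-hard with respect to the treewidth of the underlying undirected graph. They also observed that it becomes a linear program if votes may be split. These two results suggest a question: *which property of the network decides how much weight is added by not allowing votes to be split?*

Treewidth is not the answer. Direct a complete binary tree of height $h$ away from its root. If every voter splits her votes evenly, nobody handles as many as $2$ votes. Without splitting, the vote of the root collects $h$ further votes on its way to a leaf. We prove that this familiar example is the only obstruction: whenever the ratio is large, the network contains a proportionally tall binary tree as a minor.

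### 1.1 Related Work

Super-voters were studied empirically by Kling et al. [10]. Gölz et al. [8] introduced the optimization problem and identified it with congestion minimization for confluent flows [3].

The best general rounding theorem we know of is due to Chen et al. [2]. It loses a factor $1+\ln t$ on graphs with $t$ sinks, which is essentially optimal as a function of $t$. Approximation within $o(\log t)$ is NP-hard [2], even with unit weights [8]. Donovan et al. [5] showed that a factor $2$ suffices if each vertex may keep two outgoing edges. Dressler and Strehler [6] gave dynamic programs for capacitated confluent flows on graphs of constant treewidth. We know of no earlier bound on the integral-to-fractional ratio in terms of pathwidth or excluded minors.

We use several ideas from [2]: our rules R.1 and R.2, the structure that remains when they are exhausted, exponential potentials, and the arrangement of disjoint-paths gadgets in a binary tree. Rounding along a rooted forest goes back to Lenstra, Shmoys and Tardos [11] and is also used in [5]. The new ingredients are rule R.3 and the charging argument that turns a heavy sink into a binary tree minor.

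### 1.2 Our Contribution

Let $\mathrm{opt}$ be the integral optimum, and let $\lambda^*$ be the fractional optimum with the load capped at every vertex. Let $b$ be the height of the largest complete binary tree minor of the underlying undirected graph. Define $b_T$ in the same way, but require a sink in every branch set. Our main result is
$$\mathrm{opt}\le C\,(b_T+1)\,\lambda^*$$
for an absolute constant $C$ and arbitrary positive voter weights.

Since $b_T\le\log_2 t$, this recovers the bound of [2] up to the constant. Since $b_T\le 2\,\mathrm{pw}$, it removes all dependence on the size of the electorate when the pathwidth is bounded. The algorithm needs no path decomposition, and the exponent of its running time does not depend on the width. We have not optimized $C$, and our value is large, so the improvement over [2] is asymptotic. Table 1 lists the results.

| Setting | Result |
|---|---|
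| Any delegation graph, positive weights | weight $O(b_T+1)\,\lambda^*$ in polynomial time [Theorem 2] |
| Pathwidth $\mathrm{pw}$ | $O(\mathrm{pw})$-approximation in polynomial time [Corollary 1] |
| Pathwidth $\mathrm{pw}$, unit weights, under ETH | no $o(\mathrm{pw})$-approximation in time $2^{o(\mathrm{pw})}n^{O(1)}$ [Theorem 1] |
| Any minor-closed class, unit weights | worst ratio $\Theta(b+1)$; finite iff a forest is excluded [Theorem 3] |
| Subgraphs of any fixed network, positive weights | worst ratio $\Theta(b+1)$ [Theorem 4] |

*Table 1. Overview of the results.*

## 2 Preliminaries

A *delegation graph* is a loopless directed graph $G=(V,E)$ in which every vertex can reach a *sink*, that is, a vertex of out-degree $0$. We write $T$ for the set of sinks, $n=|V|$ and $t=|T|$. Each vertex has a positive rational weight $d(v)$. The model of [4] is the *unit-weight* case $d\equiv1$. For a function $f$ and a set $X$, we write $f(X)=\sum_{v\in X}f(v)$.

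Minors and pathwidth always refer to the underlying undirected graph. A graph $F$ is a *minor* of $G$ if $G$ has disjoint connected *branch sets*, one for each vertex of $F$, such that the sets of adjacent vertices are joined by an edge. A *path decomposition* is a sequence of vertex sets, called bags, such that every edge lies in some bag and every vertex lies in a nonempty interval of bags. The *pathwidth* $\mathrm{pw}(G)$ is the least possible maximum bag size, minus one.

Let $B_h$ be the complete binary tree of height $h$, which has $2^h$ leaves. Let $b(G)$ be the largest $h$ such that $B_h$ is a minor of $G$. Let $b_T(G)$ be the largest $h$ for which this holds with a sink in every branch set. Pathwidth does not increase under taking minors, and $\mathrm{pw}(B_h)=\lceil h/2\rceil$ (see [1]). Hence
$$b_T(G)\le\log_2 t\qquad\text{and}\qquad b_T(G)\le b(G)\le 2\,\mathrm{pw}(G).\tag{1}$$

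### 2.1 Problem Definition

**Definition 1 (Resolve Delegation).** A *resolution* selects one outgoing edge of every non-sink so that no cycle is formed. It partitions $V$ into in-trees rooted at the sinks. Its *weight* is the largest total weight of one of these trees. The task is to find a resolution of minimum weight, denoted $\mathrm{opt}(G)$.

**Definition 2 (Fractional delegation).** For $x:E\to\mathbb R_{\ge0}$, let $\mathrm{in}(v)$ and $\mathrm{out}(v)$ be the totals of $x$ on the edges entering and leaving $v$. The *load* of $v$ is $d(v)+\mathrm{in}(v)$. We call $x$ a *fractional delegation* if $\mathrm{out}(v)$ equals the load of $v$ for every non-sink $v$. The least possible maximum load over all vertices is denoted $\lambda^*(G)$.

The value $\lambda^*(G)$ is computed by a linear program. Every resolution gives a fractional delegation, so $\lambda^*(G)\le\mathrm{opt}(G)$.

We cap the load at every vertex, as in [2], whereas the program in [4] caps it only at the sinks. With the weaker constraint the ratio is unbounded already on stars. Let $k$ voters point to a centre that points to $k$ sinks. Splitting puts at most $3$ votes on each sink, but every resolution has weight $k+2$.

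## 3 Results: Hardness of Approximation

We begin with the lower bound that our algorithm will match.

**Definition 3 (Two Vertex Disjoint Paths).** The input is a directed graph $D$ with four distinct vertices $s_1,t_1,s_2,t_2$. The question is whether $D$ has an $s_1$–$t_1$ path and an $s_2$–$t_2$ path that share no vertex.

The reduction of [7] turns a 3-CNF formula with $m$ clauses into an instance with $O(m)$ vertices. Together with the sparsification lemma [9], this gives the following consequence of the Exponential Time Hypothesis (ETH).

**Lemma 1 ([7, 9]).** *Under ETH, there is $\delta>0$ such that Two Vertex Disjoint Paths on $N$ vertices cannot be solved in time $O(2^{\delta N})$.*

The idea is to use the binary tree of gadgets from [2], with depth a small multiple of the gadget size. The gap is then linear in the pathwidth.

**Theorem 1.** *Assume ETH, and let $f(p)$ and $\rho(p)$ be $o(p)$. No deterministic algorithm running in time $2^{f(\mathrm{pw}(G))}n^{O(1)}$ finds a resolution of weight at most $\rho(\mathrm{pw}(G))\cdot\mathrm{opt}(G)$ on every unit-weight delegation graph $G$.*

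*Proof.* Take an instance $D$ of Two Vertex Disjoint Paths on $N$ vertices. Delete the edges leaving $t_1$ and $t_2$, and then delete all vertices that reach neither of them. If $s_1$ or $s_2$ is deleted, the answer is no. Otherwise the answer is unchanged.

Fix $\varepsilon\in(0,1)$, and put $h=\lceil\varepsilon N\rceil$ and $W=hN$. We build $G$ as follows.

- For each node $a$ of $B_{h-1}$, take a copy $D^a$ of $D$.
- Add $W$ new voters pointing only to $s_2^a$, and $W$ new voters pointing only to $t_2^a$.
- If $a$ has children $a_1,a_2$, add the edges $(t_1^a,s_1^{a_1})$ and $(t_2^a,s_1^{a_2})$.

Then $n\le2^h(N+2W)$. To bound the pathwidth, list the nodes $a$ in preorder. For each new voter attached to $D^a$, create a bag containing that voter, all of $D^a$, and the vertices $t_1^{a'},t_2^{a'}$ for all proper ancestors $a'$ of $a$. This is a path decomposition, so $\mathrm{pw}(G)\le N+2h\le3N$.

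Suppose first that the disjoint paths exist. Select them in every copy, and let each other vertex of the copy follow a shortest path to their union. At most $2W+N$ votes reach $t_2^a$. The votes reaching $t_1^a$ are those arriving from the parent copy and at most $N$ others. By induction on the depth of $a$, we get $\mathrm{opt}(G)\le2W+hN=3W$.

Suppose now that they do not exist, and consider any resolution. If the route from $s_1^a$ reaches $t_2^a$, it is joined there by $W$ new voters. If it reaches $t_1^a$, then so does the route from $s_2^a$, because routes ending at different exits are disjoint. Again it is joined by $W$ new voters. The route from $s_1$ in the root copy crosses $h$ copies, so $\mathrm{opt}(G)\ge hW$.

For large $N$ we have $\max_{p\le3N}\rho(p)<h/3$. The supposed algorithm therefore distinguishes the two cases in time $2^{o(N)+O(\varepsilon N)}$. For small enough $\varepsilon$, this contradicts Lemma 1. ∎

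## 4 Approximation Algorithm

**Theorem 2.** *Let $C=4\cdot10^5$. There is a deterministic polynomial-time algorithm that, given a delegation graph $G$ with positive weights, finds a resolution of weight at most $C\,(b_T(G)+1)\,\lambda^*(G)$.*

The idea is to grow a cluster around each sink and to give it a score that grows exponentially with the extra load it accepts. Each increase of a score is charged to a neighbouring cluster, and no cluster is charged more than a small fraction of its own score. A high score therefore forces the surrounding clusters to multiply, and this yields a binary tree.

### 4.1 The Rules

Compute an optimal fractional delegation $x$, and scale $d$ and $x$ so that $\lambda^*(G)=1$. Throughout, $\eta=1/200$.

We maintain a partition of $V$ into a set $U$ of *undecided* vertices and *clusters* $C_s$ for $s\in T$. The selected edges make each $C_s$ an in-tree rooted at $s$. Each sink also has a *score* $z(s)$. Initially $U=V\setminus T$, $C_s=\{s\}$ and $z(s)=1$.

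We regard each cluster as contracted into its sink. Thus we keep values $x(v,w)\ge0$ for $v\in U$ and $w\in U\cup T$, and $\mathrm{in}$ and $\mathrm{out}$ refer to these current values. The following invariants hold initially and after every rule.

- **(I1)** If $x(v,w)>0$, then $G$ has an edge from $v$ to $w$ (when $w\in U$) or from $v$ into $C_w$ (when $w\in T$).
- **(I2)** $\mathrm{out}(v)=d(v)+\mathrm{in}(v)\le1$ for all $v\in U$.
- **(I3)** $\mathrm{in}(s)\le2$ for all $s\in T$.

**Assignments.** Suppose that $v\in U$ sends flow only to sinks and that $x(v,s)>0$. The *gain* of assigning $v$ to $s$ is $g=\mathrm{out}(v)-x(v,s)\in[0,1]$. To *assign $v$ to $s$*, we do the following.

1. Select an edge from $v$ into $C_s$, and move $v$ from $U$ to $C_s$.
2. For every $u\in U$, add $x(u,v)$ to $x(u,s)$. Then discard all values involving $v$.
3. Multiply $z(s)$ by $1+\eta^2g$.

An assignment preserves (I1) and (I2). It raises $d(C_s)+\mathrm{in}(s)$ by exactly $g$, and so raises $\mathrm{in}(s)$ by at most $g$. For any other sink $r$, it lowers $\mathrm{in}(r)$ by $x(v,r)$.

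**Rule R.1.** If some $v\in U$ sends all its flow to one sink $s$, assign $v$ to $s$.

The gain is $0$, so no score changes and (I3) is preserved.

For the next rule, define a digraph $A$ on $U\cup\{s\in T:\mathrm{in}(s)>0\}$. It has a *forward* arc $(v,w)$ whenever $x(v,w)>0$. It has a *backward* arc $(s,v)$ whenever $s\in T$ and $x(v,s)>0$.

**Rule R.2.** Suppose that $A$ has a simple directed cycle not of the form $v\to s\to v$ with $s\in T$. Let $\gamma$ be the least value of $x$ on its forward arcs. Subtract $\gamma$ on these arcs, and add $\gamma$ to $x(v,s)$ for each of its backward arcs $(s,v)$.

This leaves $\mathrm{in}(s)$ unchanged at every sink. At an undecided vertex, $\mathrm{in}$ and $\mathrm{out}$ either both stay the same or both fall by $\gamma$. So the invariants are preserved. The cycle cannot contain both a forward arc and its backward copy, so the number of positive values of $x$ decreases.

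**Lemma 2.** *Suppose that $U\neq\emptyset$ and that neither R.1 nor R.2 applies. Then we can find in polynomial time a tree $K$ with at least one edge, on a subset of $U\cup T$, such that:*

1. *every edge of $K$ joins some $v\in U$ to a sink $s$ with $x(v,s)>0$;*
2. *all flow leaving an undecided vertex of $K$, and all flow entering a sink of $K$, is on edges of $K$;*
3. *every undecided vertex of $K$ has degree at least $2$.*

*Proof.* Take a strongly connected component of $A$ that no arc leaves. Every vertex of $A$ has an outgoing arc, so the component contains an arc. Each of its arcs lies on a simple cycle. As R.2 does not apply, this cycle has the form $v\to s\to v$ with $s\in T$.

The arcs of the component thus come in opposite pairs, and these pairs form a connected undirected graph $K$ with property 1. A cycle in $K$ would allow R.2, so $K$ is a tree. Property 2 holds because no arc leaves the component. Property 3 holds because R.1 does not apply. ∎

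The last rule assigns all undecided vertices of $K$. Each score increase that it causes is charged to a sink, called the *sponsor* of that increase.

**Rule R.3.** Root $K$ at a sink. Every undecided vertex of $K$ then has a parent sink and at least one child sink. Process the sinks of $K$, each after all its descendants. To process $s$, first consider each child $v$ of $s$.

- **(a)** If some child $s'$ of $v$ closed a sink $r$ in step (d) of this application of R.3, assign $v$ to $s'$ with sponsor $r$.
- **(b)** Otherwise, if $v$ has at least two children, choose two of them, $s'$ and $r$, with $z(s')\le z(r)$. Assign $v$ to $s'$ with sponsor $r$.

Call the remaining children of $s$ *contested*. Each contested $v$ has exactly one child $s_v$. If there are contested vertices, let $u$ be one that maximizes $z(s_u)$, and put $y=z(s_u)$.

- **(c)** If $y<\eta z(s)$, assign every contested $v$ to $s_v$ with sponsor $s$.
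- **(d)** If $y\ge\eta z(s)$, we say that $s$ *closes* $s_u$. Assign $u$ to $s$ with sponsor $s_u$. Then add a *bonus* $\eta y$ to $z(s)$, also with sponsor $s_u$. Finally, assign every other contested $v$ to $s_v$ with sponsor $s$.

No undecided vertex of $K$ sends flow to another undecided vertex. Assigning one of them therefore leaves the outgoing values of the others unchanged, and all these assignments are allowed.

**Lemma 3.** *R.3 preserves (I3), and $\mathrm{in}(s)\le4$ for every sink $s$ while it runs. The sink $r$ in (b) and the sink $s_u$ in (d) never change their score again, and they belong to no later tree $K$.*

*Proof.* A sink of $K$ receives at most two vertices: its parent, and one child in (d). Each raises its inflow by at most $1$, which gives the bound $4$. When the rule ends, its old inflow is gone, by property 2 of Lemma 2. What remains is the inflow of the vertices it received, which is at most $2$. Sinks outside $K$ are not affected.

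The sinks $r$ and $s_u$ did not execute (d) themselves, since otherwise (a) would have applied to their parent. So they receive no child. They do not receive their parent either. Their inflow therefore becomes $0$, and no rule creates inflow at a sink that has none. ∎

The algorithm applies the first applicable rule until $U=\emptyset$. The selected edges then form a resolution.

There are at most $n$ assignments. None increases the number of positive values of $x$, so R.2 is applied at most $|E|$ times. The values of $x$ keep their initial common denominator. There are at most $2n$ score updates, and each adds polynomially many bits to a common-denominator representation of the scores. Hence the running time is polynomial.

### 4.2 Bounding the Charges

From now on, $C_s$ denotes the final cluster of $s$, and $Z(s)$ its final score. Scores never decrease.

**Lemma 4.** *For every sink $s$, we have $d(C_s)\le1+(1+\eta^{-2})\ln Z(s)$.*

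*Proof.* Let $g_1,\dots,g_k$ be the gains of the assignments to $s$. The weight of the cluster plus its inflow starts at most $1$ and rises only by these gains. So $d(C_s)\le1+\sum_i g_i$. Since $g_i\in[0,1]$,
$$Z(s)\ge\prod_i(1+\eta^2g_i)\ge(1+\eta^2)^{\sum_i g_i}.$$
The claim follows from $\ln(1+\eta^2)\ge\eta^2/(1+\eta^2)$. ∎

**Lemma 5.** *Suppose that an increase with sponsor $r$ raises $z(s)$ to the value $\zeta$. Then $G$ has an edge from $C_s$ to $C_r$, and $Z(r)\ge\eta\zeta/2$.*

*Proof.* In the assignments of (b), (c) and (d), the assigned vertex sends flow to the sponsor, so (I1) gives the edge. For a bonus and for step (a), the edge leaves the vertex $u$ assigned in the corresponding step (d).

We turn to the inequality. In (b) and (c), the score of the receiving sink is at most that of the sponsor, and an assignment at most doubles it.

In (d), the processed sink starts with score at most $y/\eta$, where $y=Z(s_u)$. It receives at most three increases sponsored by $s_u$: the assignment of $u$, the bonus, and the assignment of its parent in (a). Throughout, its score is at most
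$$(1+\eta^2)\big((1+\eta^2)\,y/\eta+\eta y\big)\le2y/\eta.\tag{2}$$

In the other assignments of (d), the receiving sink ends with score at most $2y$. Their sponsor has just received the bonus, so its score is at least $\eta y$. ∎

The next lemma is the heart of the analysis, and it is where the bound on inflows is used.

**Lemma 6.** *The increases sponsored by a sink $r$ total at most $8\eta Z(r)$.*

*Proof.* We split them into three groups.

*Increases sponsored by $r$ in (a), in (b), or as the closed sink in (d).* By Lemma 3, these come either from a single assignment in (b) or from a single closing of $r$. In the first case, the increase is at most $\eta^2Z(r)$. In the second case, $y=Z(r)$. The assignment of $u$ costs at most $\eta^2\cdot y/\eta$, and the bonus costs $\eta y$. By (2), the assignment in (a) costs at most $\eta^2\cdot2y/\eta$. This group totals at most $4\eta Z(r)$.

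*Increases sponsored by $r$ as the processed sink in (d).* A contested vertex $v$ sends flow only to $r$ and $s_v$. So assigning it to $s_v$ has gain $x(v,r)$. By (I3), these gains sum to at most $2$ in one execution of (d). Each $s_v$ has score at most $y$, so the increases sum to at most $2\eta^2y$. This is $2\eta$ times the bonus that $r$ has just received. All bonuses of $r$ sum to at most $Z(r)$, so this group totals at most $2\eta Z(r)$.

*Increases sponsored by $r$ in (c).* Such an assignment has gain $g=x(v,r)$. It lowers $\mathrm{in}(r)$ by $g$, and it causes an increase of at most $\eta^3g\,z(r)$. Let $S$ be the running sum of the terms $g\,z(r)$ over these assignments. We claim that at all times
$$S+\mathrm{in}(r)\,z(r)\le(\eta^{-2}+4)\,z(r).\tag{3}$$

This holds initially. An assignment counted in $S$ changes neither side. Other assignments to sinks different from $r$, and rule R.2, do not raise the left side or change the right side.

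Consider an assignment to $r$ with gain $g$. Let it change the inflow from $p$ to $p'$ and the score from $z$ to $z'=z+\eta^2gz$. Since $p'\le p+g$ and $p'\le4$, the left side rises by
$$(p'-p)z+p'(z'-z)\le gz+4(z'-z)=(\eta^{-2}+4)(z'-z).$$
Finally, a bonus to $r$ raises the left side by at most $4$ times the bonus. This proves (3).

The third group therefore totals at most $\eta^3(\eta^{-2}+4)Z(r)\le2\eta Z(r)$. Adding the three groups proves the lemma. ∎

### 4.3 Finding the Binary Tree

Call a sink $s$ *heavy* if $Z(s)\ge2$. An increase of its score is *late* if it leaves the score above $Z(s)/2$. For heavy $s$, let $N(s)$ be the set of sponsors of its late increases. For a set $X$ of heavy sinks, let $N(X)=\bigcup_{s\in X}N(s)$.

By Lemma 5, for heavy $s$,
$$Z(r)\ge\eta Z(s)/4=Z(s)/800\qquad\text{for all }r\in N(s).\tag{4}$$

The score of a heavy sink starts at $1\le Z(s)/2$, so its late increases total at least $Z(s)/2$. Lemma 6 then gives $Z(X)/2\le8\eta Z(N(X))$. Hence
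$$Z(N(X))\ge12\,Z(X)\qquad\text{for every set }X\text{ of heavy sinks}.\tag{5}$$

We use the classical *Strahler number* of a rooted tree. A leaf has value $0$. An inner node has the largest value among its children, plus one if at least two children attain it. The Strahler number is the value of the root. By induction, a tree with Strahler number $\sigma$ contains a subdivision of $B_\sigma$.

**Observation 1.** *If a rooted tree has Strahler number $\sigma$ and at most $\Delta\ge1$ children per node, then it has at most $2^k\Delta^\sigma$ nodes at depth $k$.*

*Proof.* This is clear for $k=0$. At most one child of the root has value $\sigma$, and the others have value at most $\sigma-1$. By induction on $k$, the count is at most $2^{k-1}\Delta^\sigma+\Delta\cdot2^{k-1}\Delta^{\sigma-1}=2^k\Delta^\sigma$. ∎

**Lemma 7.** *Every sink $s_0$ satisfies $Z(s_0)\le4\cdot9600^{\,b_T(G)}$.*

*Proof.* We grow a rooted tree $R$ of distinct sinks, layer by layer, starting from $X_0=\{s_0\}$. Given the layer $X_i$, let $Y_i$ be the set of its heavy members. If $Z(Y_i)<Z(X_i)/2$, we stop.

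Otherwise we go through the sinks $s\in Y_i$ in turn. We attach to $s$, one at a time, members of $N(s)$ that are not yet in $R$. We continue until the children of $s$ have total score at least $12Z(s)$, or until all of $N(s)$ is in $R$. The new nodes form $X_{i+1}$. By (4), no node gets more than $12\cdot800=9600$ children.

We claim that $Z(X_{i+1})\ge2Z(X_i)$. By induction we may assume that $Z(X_0)+\dots+Z(X_i)\le2Z(X_i)$. Let $Y'$ consist of those $s\in Y_i$ whose children reached total score $12Z(s)$, and let $Y''=Y_i\setminus Y'$. Then
$$12Z(Y')\le Z(X_{i+1}).$$
Also $N(Y'')\subseteq X_0\cup\dots\cup X_{i+1}$, so (5) gives
$$12Z(Y'')\le2Z(X_i)+Z(X_{i+1}).$$
Adding the two inequalities gives $6Z(X_i)\le12Z(Y_i)\le2Z(X_i)+2Z(X_{i+1})$, which proves the claim.

The layers are nonempty and disjoint, so the construction stops at some layer $X_k$. More than half of $Z(X_k)$ comes from sinks of score less than $2$. Therefore
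$$|X_k|\ge Z(X_k)/4\ge2^kZ(s_0)/4.$$
Let $\sigma$ be the Strahler number of $R$. Observation 1 now gives $Z(s_0)\le4\cdot9600^\sigma$.

The clusters are disjoint and connected, and each contains a sink. By Lemma 5, the clusters of a parent and a child in $R$ are joined by an edge. So $R$ is a minor of $G$ with a sink in every branch set. Since $R$ contains a subdivision of $B_\sigma$, we have $\sigma\le b_T(G)$. ∎

*Proof of Theorem 2.* By Lemmas 4 and 7, every cluster has weight at most
$$1+40001\,\big(\ln4+b_T(G)\ln9600\big)\le4\cdot10^5\,(b_T(G)+1).$$
Undoing the scaling multiplies this bound by $\lambda^*(G)$. ∎

**Corollary 1.** *Resolve Delegation, with arbitrary positive weights, can be approximated within a factor $C\,(2\,\mathrm{pw}(G)+1)$ in deterministic polynomial time.*

*Proof.* Combine Theorem 2 with (1) and $\lambda^*(G)\le\mathrm{opt}(G)$. ∎

By Theorem 1, the linear dependence on pathwidth is optimal under ETH.

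## 5 Structural Results

We now answer the question from the introduction. For a class $\mathcal C$ of undirected graphs, let $b(\mathcal C)=\sup_{H\in\mathcal C}b(H)$. Let $\mathrm{gap}(\mathcal C)$ be the supremum of $\mathrm{opt}(G)/\lambda^*(G)$ over all unit-weight delegation graphs $G$ whose underlying graph is in $\mathcal C$.

**Theorem 3.** *Every nonempty minor-closed class $\mathcal C$ satisfies*
$$\tfrac12\,\big(b(\mathcal C)+1\big)\le\mathrm{gap}(\mathcal C)\le C\,\big(b(\mathcal C)+1\big).$$
*In particular, $\mathrm{gap}(\mathcal C)$ is finite if and only if some forest is not in $\mathcal C$.*

*Proof.* The upper bound follows from Theorem 2 and (1).

For the lower bound, take an integer $h\le b(\mathcal C)$, so that $B_h\in\mathcal C$, and direct $B_h$ away from its root. Splitting evenly gives load $2-2^{-i}$ at depth $i$, so $\lambda^*<2$. In any resolution, the route of the root contains $h+1$ vertices, so $\mathrm{opt}\ge h+1$.

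Finally, every $B_h$ is a forest, and every forest is a minor of some $B_h$. So $b(\mathcal C)$ is finite exactly when $\mathcal C$ omits a forest. ∎

With weighted voters, the same characterization holds for each network separately. Think of an undirected graph $H$ as a social network in which voters may approve only their neighbours.

**Theorem 4.** *Let $H$ be an undirected graph. The supremum of $\mathrm{opt}(G)/\lambda^*(G)$, over all positively weighted delegation graphs $G$ whose underlying graph is a subgraph of $H$, lies between $\frac12(b(H)+1)$ and $C\,(b(H)+1)$.*

*Proof.* The upper bound follows from Theorem 2, since $b_T(G)\le b(H)$.

Let $h=b(H)$. Since $B_h$ has maximum degree at most $3$ and is a minor of $H$, some subgraph of $H$ is a subdivision of $B_h$. Direct it away from the root. Give weight $1$ to the vertices of $B_h$, and total weight at most $\varepsilon$ to the subdividing vertices. Splitting evenly shows $\lambda^*\le2+\varepsilon$, while $\mathrm{opt}\ge h+1$. Now let $\varepsilon\to0$. ∎

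## 6 Conclusion and Future Direction

On every minor-closed class, the worst ratio between integral and fractional delegation is determined, up to an absolute constant, by the tallest complete binary tree in the class. The proof gives a polynomial-time approximation whose dependence on pathwidth is optimal under ETH.

Two questions remain open. The first is the correct constant in Theorem 2, which we expect to be far smaller than ours. The second concerns edge directions, which our parameter ignores. The lower-bound examples are binary trees directed away from the root. Is $\mathrm{opt}(G)/\lambda^*(G)$ bounded in terms of the tallest subdivided binary *out-tree* in $G$? Our argument does not show this, because the edge entering a cluster need not lead to the edges leaving it.

## References

1. Bodlaender, H.L.: A partial $k$-arboretum of graphs with bounded treewidth. Theoretical Computer Science 209 (1998)
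2. Chen, J., Kleinberg, R.D., Lovász, L., Rajaraman, R., Sundaram, R., Vetta, A.: (Almost) tight bounds and existence theorems for single-commodity confluent flows. Journal of the ACM 54(4) (2007)
3. Chen, J., Rajaraman, R., Sundaram, R.: Meet and merge: approximation algorithms for confluent flows. Journal of Computer and System Sciences 72(3) (2006)
4. Dey, P., Maiti, A., Sharma, A.: On parameterized complexity of liquid democracy. arXiv:2011.14192 (2020)
5. Donovan, P., Shepherd, F.B., Vetta, A., Wilfong, G.: Degree-constrained network flows. In: STOC (2007)
6. Dressler, D., Strehler, M.: Capacitated confluent flows: complexity and algorithms. In: CIAC (2010)
7. Fortune, S., Hopcroft, J., Wyllie, J.: The directed subgraph homeomorphism problem. Theoretical Computer Science 10(2) (1980)
8. Gölz, P., Kahng, A., Mackenzie, S., Procaccia, A.D.: The fluid mechanics of liquid democracy. In: WINE (2018). arXiv:1808.01906
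9. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? Journal of Computer and System Sciences 63(4) (2001)
10. Kling, C.C., Kunegis, J., Hartmann, H., Strohmaier, M., Staab, S.: Voting behaviour and power in online democracy: a study of LiquidFeedback in Germany's Pirate Party. In: ICWSM (2015)
11. Lenstra, J.K., Shmoys, D.B., Tardos, É.: Approximation algorithms for scheduling unrelated parallel machines. Mathematical Programming 46 (1990)
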